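# Divergences and the Risks of a Single Loss for Multiclass Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

García-García and Williamson showed that an $f$-divergence between $k$ distributions is the statistical information of a multiclass loss built for that divergence. We show that one loss can serve for all divergences if the prior is allowed to vary. For any bounded loss, and for a larger class containing the log loss, we determine exactly which bounded divergences are uniform limits of linear combinations of its statistical informations. The answer depends only on which sets of classes interact in the loss. For $k\ge3$ negative weights cannot be avoided, whatever the loss. We also find sharp rates of stability. Experiments whose Bayes risks agree to within $\delta$ at every prior are at worst-case Le Cam distance of order $(\delta\log\frac1\delta)^{1/(k-1)}$ for the 0-1 loss ($k\geq3$), $1/\log\frac1\delta$ for the log and square losses, and $1/\log\log\frac1\delta$ for the worst loss in the class that determines the experiment.

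**Keywords:** $f$-divergence, Bayes risk, comparison of experiments, multiclass losses, integral representation, Le Cam distance.

## 1. Introduction

The information in an experiment can be measured by how far apart its distributions are, or by how much it helps one to make decisions. The first view leads to $f$-divergences and their multidistribution extension (Györfi and Nemetz, 1978). The second leads to statistical information, the reduction in Bayes risk due to an observation (DeGroot, 1962).

García-García and Williamson (2012, Theorem 3) built a bridge between the two views for any number $k$ of classes. Given a divergence and a prior, they produce a point-wise Bayes risk whose statistical information is that divergence, and conversely. Duchi et al. (2018) realised this risk by a convex loss, and Williamson and Cranko (2024) extended the bridge to constrained model classes. In all these results each new divergence needs a new loss.

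For two classes more is true. Every $f$-divergence is a mixture, over priors, of statistical informations of the 0-1 loss alone (Gutenbrunner, 1990; Liese and Vajda, 2006; Reid and Williamson, 2011). García-García and Williamson left multiclass integral representations open. This leads to the question we study: *given one multiclass loss, which divergences can be recovered from its Bayes risks, and how stably?*

Some special cases are known. The 0-1 Bayes risks at all priors determine an experiment (Morse and Sacksteder, 1966), a fact which reappears as the uniqueness of the spectral measure of a max-stable law (see Molchanov, 2008). The closest work is that of Molchanov and Nagel (2021) on diagonal images of a convex body. In our language, they ask when a bounded loss determines every divergence. They settle the case $k=2$. For $k\ge3$ they give sufficient conditions: the associated body is an $\ell_p$-ball, or a generalised zonoid whose support sets in the coordinate directions are points. We borrow two ideas from them, the duality between density and injectivity and the use of products of powers as test functions.

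On the negative side, extremal convex functions of several variables are dense (Johansen, 1974; Bronshtein, 1978). This obstructs representations by positive mixtures of simple losses (Williamson et al., 2016).

We obtain a necessary and sufficient condition for every $k$, every bounded loss and many unbounded ones. It also says exactly what is recovered by a loss that does not determine everything. The rates of stability are proved with matching lower bounds.

We recall experiments in §2, define interactions in §3, and prove the main theorem in §4. Uniqueness, signs and stability are treated in §5, followed by examples (§6) and conclusions (§7). Appendix A contains the remaining general proofs and Appendix B those for particular losses.

The *key point* is that a change of prior is a translation in logarithmic coordinates. After inclusion–exclusion over the classes, the Bayes risk becomes a convolution of two exponentially decaying factors. Such a convolution vanishes only if one factor does.

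We write $[k]=\{1,\dots,k\}$, $\Delta^k$ for the simplex in $\mathbb R^k_+$, $e_i$ for its vertices, $\mathbf 1_S$ for the indicator vector of $S\subseteq[k]$, and $\mathbf 1=\mathbf 1_{[k]}$. Products $x\circ y$ and quotients $x/y$ are element-wise, $|x|=\sum_i|x_i|$, and $\|x\|$ is the Euclidean norm. The Fourier transform is $\hat g(\xi)=\int e^{-\mathrm i\xi\cdot u}g(u)\,du$. Positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $k$ and the given loss.

## 2. Statistical Experiments

An *experiment* is a vector $\mathbf P=(P_1,\dots,P_k)$ of probability distributions on a common space. Let $p$ be its vector of densities with respect to a dominating measure $\rho$. Let $\mathcal H$ be the Banach space of continuous functions $G\colon\mathbb R^k_+\to\mathbb R$ that are positively homogeneous of degree one, normed by $\|G\|_\Delta=\max_{\Delta^k}|G|$. Put

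$$\langle G,\mathbf P\rangle:=\int G(p)\,d\rho .$$

This does not depend on $\rho$, and $|\langle G,\mathbf P\rangle|\le k\|G\|_\Delta$. It equals $G(\mathbf 1)$ if $G$ is linear. The functional $\langle\cdot,\mathbf P\rangle$ is a measure on $\Delta^k$, the standard measure of $\mathbf P$. Experiments with the same standard measure are *equivalent* (Blackwell, 1951).

All our pairs of experiments come from the following observation.

**Lemma 1** *Let $\Lambda$ be a linear functional on $\mathcal H$, of norm at most $M$ with $M>0$, that vanishes on linear functions. Then there are experiments $\mathbf P,\mathbf Q$ with $\Lambda(G)=M(\langle G,\mathbf P\rangle-\langle G,\mathbf Q\rangle)$ for all $G\in\mathcal H$. They have finitely many outcomes if $\Lambda$ is a finite combination of point evaluations.*

**Proof** Write $\Lambda/M=\nu^+-\nu^-$ with positive measures $\nu^\pm$ on $\Delta^k$ of mass at most one. Then $b_i:=\int x_i\,d\nu^+=\int x_i\,d\nu^-\le1$. Put $m^\pm=\nu^\pm+\sum_i(1-b_i)\delta_{e_i}$, and take $dP_i=x_i\,dm^+$ and $dQ_i=x_i\,dm^-$. ■

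A loss $\ell(i,a)$ has *point-wise Bayes risk* $L(x)=\inf_a\sum_i x_i\ell(i,a)$, for $x\in\mathbb R^k_+$. We assume throughout that $L\in\mathcal H$. The *Bayes risk* and *statistical information* at a prior $\pi$ are

$$\mathbb L_\ell(\pi,\mathbf P)=\langle L(\pi\circ\cdot),\mathbf P\rangle,\qquad \Delta\mathbb L_\ell(\pi,\mathbf P)=L(\pi)-\mathbb L_\ell(\pi,\mathbf P).$$

Both are homogeneous in $\pi$, and we use them for all $\pi\in\mathbb R^k_+$. Define

$$d_\ell(\mathbf P,\mathbf Q):=\max_{\pi\in\Delta^k}|\mathbb L_\ell(\pi,\mathbf P)-\mathbb L_\ell(\pi,\mathbf Q)|.$$

Let $d_*$ be the supremum of $d_\ell$ over all losses with values in $[0,1]$. Up to normalisation, $d_*$ is the distance of Le Cam (1964).

## 3. Divergences, Losses and their Interactions

We identify the generator of a divergence with its closed perspective, as in Williamson and Cranko (2024). Thus $\phi\colon\mathbb R^k_+\to(-\infty,\infty]$ is convex, lower semicontinuous and positively homogeneous, $\phi(\mathbf 1)=0$, and

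$$\mathbb I_\phi(\mathbf P)=\int\phi(p)\,d\rho .$$

The divergence is *bounded* if all $\phi(e_i)$ are finite. In that case $\phi\in\mathcal H$, since a finite lower semicontinuous convex function on a simplex is continuous (Rockafellar, 1970, Theorem 10.2). In this notation the bridge of García-García and Williamson says that $\mathbb I_\phi=\Delta\mathbb L_\ell(\pi,\cdot)$ when $L(x)=-\phi(x/\pi)$.

For a function $G$ on $\mathbb R^k_+$ and $S\subseteq[k]$, the *interaction* of the classes in $S$ is

$$G_S(x):=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\,G(\mathbf 1_T\circ x).\tag{1}$$

By Möbius inversion, $G=\sum_SG_S$. The function $G_S$ depends only on the coordinates in $S$ and vanishes when one of them is zero, and these two properties determine the decomposition. For $G\in\mathcal H$ the terms with $|S|\le1$ are linear, and a linear function has no other terms. Interactions commute with a change of prior: $[G(\pi\circ\cdot)]_S=G_S(\pi\circ\cdot)$. Put

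$$\mathcal S:=\{S\subseteq[k]:|S|\ge2\},\qquad \operatorname{Int}(G):=\{S\in\mathcal S:G_S\not\equiv0\}.$$

**Definition 2** *A loss is* complete *if $\operatorname{Int}(L)=\mathcal S$. It is* regular *if there is $\gamma>0$ such that, for all $S\in\mathcal S$,*

$$|L_S(x)|\lesssim\Big(\prod_{i\in S}x_i\Big)^{1/|S|+\gamma}\qquad\text{whenever }\sum_{i\in S}x_i=1.\tag{2}$$

**Lemma 3** *A loss is regular if $L$ is Hölder continuous of some order $\alpha>1-1/k$ on $\{x\in\mathbb R^k_+:|x|\le1\}$. In particular, all bounded losses and the log loss are regular.*

**Proof** Let $n=|S|$ and let $x_j$ be the least coordinate in $S$. Pairing $T$ with $T\cup\{j\}$ in (1) gives $|L_S(x)|\lesssim x_j^\alpha$. Also $\prod_{i\in S}x_i\ge x_j^{n-1}/n$ and $\alpha/(n-1)>1/n$, which gives (2). A bounded loss has Lipschitz $L$. For the log loss, $L$ is Hölder of every order below one. ■

We now pass to logarithmic coordinates. Fix $S\in\mathcal S$, put $n=|S|$, and let $V=\{u\in\mathbb R^S:\sum_iu_i=0\}$. Let $e^u$ have entries $e^{u_i}$ on $S$ and zero elsewhere. If $M=\max_iu_i$, then $\|u\|^2\le\sum_i(M-u_i)^2\le(nM)^2$. Applying this to $u$ and $-u$ gives

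$$e^{\|u\|/k}\le|e^u|\le ke^{\|u\|},\qquad \min_{i\in S}e^{u_i}\le e^{-\|u\|/k}.\tag{3}$$

On the event that $p_i>0$ for all $i\in S$, write $\mathbf 1_S\circ p=g\,e^u$, where $g$ is the geometric mean of these densities and $u\in V$. Let $\mu_{S,\mathbf P}$ be the image of $g\,d\rho$ under $u$. For two experiments put $\sigma_S=\mu_{S,\mathbf P}-\mu_{S,\mathbf Q}$. Since $G_S(p)$ vanishes off this event, every $G\in\mathcal H$ satisfies

$$\langle G_S,\mathbf P\rangle-\langle G_S,\mathbf Q\rangle=\int_VG_S(e^u)\,d\sigma_S(u),\qquad\text{and}\qquad\int_V|e^u|\,d|\sigma_S|(u)\le2k.\tag{4}$$

Let $\ell$ be regular, and put $\lambda_S(u)=L_S(e^u)$ and $b=\min(\gamma,1)/k$. Homogeneity, (2) and (3) give

$$|\lambda_S(u)|\lesssim|e^u|^{-n\gamma}\le e^{-b\|u\|}.$$

Hence $\hat\lambda_S$ and $\hat\sigma_S$ are holomorphic on the tube $U=\{\zeta\in V+\mathrm iV:\|\operatorname{Im}\zeta\|<b/2\}$, and $|\hat\sigma_S|\le2k$ there.

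**Lemma 4** *For a regular loss there is $\theta>0$ such that, for all $\mathbf P,\mathbf Q$, all $S\in\mathcal S$ and all $\zeta\in U$,*

$$|\hat\lambda_S(-\zeta)\,\hat\sigma_S(\zeta)|\lesssim d_\ell(\mathbf P,\mathbf Q)^\theta .$$

**Proof** Let $\delta=d_\ell(\mathbf P,\mathbf Q)$. By (1) and (4), for $v\in V$,

$$r(v):=\int\lambda_S(v+u)\,d\sigma_S(u)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\big[\mathbb L_\ell(\mathbf 1_T\circ e^v,\mathbf P)-\mathbb L_\ell(\mathbf 1_T\circ e^v,\mathbf Q)\big].$$

The sum shows that $|r(v)|\lesssim\delta e^{\|v\|}$. The integral shows that

$$|r(v)|\lesssim e^{-b\|v\|}\int e^{b\|u\|}\,d|\sigma_S|(u)\lesssim e^{-b\|v\|}.$$

A weighted geometric mean of these bounds gives $|r(v)|\lesssim\delta^\theta e^{-3b\|v\|/4}$ for small $\theta>0$. Thus $|\hat r|\lesssim\delta^\theta$ on $U$. By Fubini's theorem, $\hat r(-\zeta)=\hat\lambda_S(-\zeta)\hat\sigma_S(\zeta)$. ■

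## 4. Relating Multidistribution $f$-Divergences and the Bayes Risks of One Loss

In our main theorem the loss and the divergence are given independently. There is no restriction on the experiments.

**Theorem 5** *Let $k\ge2$, let $\ell$ be a regular loss, and let $\mathbb I_\phi$ be a bounded divergence. The following are equivalent.*

*(C1) For every $\varepsilon>0$ there are strictly positive priors $\pi^1,\dots,\pi^m$ and real weights $c_1,\dots,c_m$ such that*

$$\boxed{\ \Big|\,\mathbb I_\phi(\mathbf P)-\sum_{j=1}^mc_j\,\Delta\mathbb L_\ell(\pi^j,\mathbf P)\Big|\le\varepsilon\qquad\forall\,\mathbf P.\ }$$

*(C2) $\mathbb I_\phi(\mathbf P)=\mathbb I_\phi(\mathbf Q)$ whenever $\mathbb L_\ell(\pi,\mathbf P)=\mathbb L_\ell(\pi,\mathbf Q)$ for all priors $\pi$.*

*(C3) Every interaction present in the divergence is present in the loss:*

$$\boxed{\ \operatorname{Int}(\phi)\subseteq\operatorname{Int}(L).\ }$$

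**Proof** (C3)⇒(C2). Suppose $d_\ell(\mathbf P,\mathbf Q)=0$, and let $S\in\operatorname{Int}(L)$. The function $\lambda_S$ is continuous, integrable and nonzero, so $\hat\lambda_S\not\equiv0$. By Lemma 4, the product of the holomorphic functions $\hat\lambda_S(-\zeta)$ and $\hat\sigma_S(\zeta)$ vanishes on the connected set $U$. Hence $\hat\sigma_S\equiv0$ and $\sigma_S=0$. By (4), $\langle\phi_S,\mathbf P\rangle=\langle\phi_S,\mathbf Q\rangle$. Every other term of $\phi=\sum_S\phi_S$ is zero or linear, so $\mathbb I_\phi(\mathbf P)=\mathbb I_\phi(\mathbf Q)$.

(C2)⇒(C3). Suppose $S\in\operatorname{Int}(\phi)\setminus\operatorname{Int}(L)$, and choose $x$ with $\phi_S(x)\ne0$. The functional $\Lambda(G)=G_S(x)$ vanishes on linear functions and on every $L(\pi\circ\cdot)$, but not on $\phi$. Lemma 1 gives two experiments that violate (C2).

(C2)⇒(C1). Let $W\subseteq\mathcal H$ be the closed span of the linear functions and the functions $L(\pi\circ\cdot)$ with $\pi>0$. By continuity, $W$ contains $L(\pi\circ\cdot)$ for every prior. If $\phi\notin W$, the Hahn–Banach theorem and Lemma 1 again give experiments that violate (C2). So there are priors, weights and a linear function $h$ for which

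$$G=\phi+\sum_jc_jL(\pi^j\circ\cdot)+h$$

has $\|G\|_\Delta\le\varepsilon/(2k)$. The expression in (C1) equals $|\langle G,\mathbf P\rangle-G(\mathbf 1)|$, which is at most $\varepsilon$.

(C1)⇒(C2). If the risks agree then $|\mathbb I_\phi(\mathbf P)-\mathbb I_\phi(\mathbf Q)|\le2\varepsilon$ for every $\varepsilon>0$. ■

The exponent $1/|S|$ in (2) is best possible for every $k$, in the sense that the theorem fails if $\gamma=0$ is allowed. Take

$$L(x)=\sum_{S\in\mathcal S}\Big(\prod_{i\in S}x_i\Big)^{1/|S|},$$

a sum of Matusita risks. It is complete and satisfies (2) with $\gamma=0$. But the functions $L(\pi\circ\cdot)$ span a finite-dimensional space, so (C1) cannot hold for every bounded divergence.

## 5. Properties of the Single-Loss Bridge

We next consider which losses carry the same information, whether the weights can be positive, and how large they need to be. The two theorems of this section are proved in the appendices.

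### 5.1. Uniqueness

Say that $\ell$ and $\ell'$ *carry the same information* if $d_\ell$ and $d_{\ell'}$ vanish on the same pairs of experiments.

**Corollary 6** *The Bayes risks of a regular loss determine every experiment up to equivalence if and only if the loss is complete. They then determine all divergences, bounded or not. Two regular losses carry the same information if and only if $\operatorname{Int}(L)=\operatorname{Int}(L')$, and there are exactly $2^{2^k-k-1}$ such classes.*

**Proof** The proof that (C2) and (C3) are equivalent applies to any element of $\mathcal H$ in place of $\phi$. It remains to see that each $\mathcal A\subseteq\mathcal S$ occurs. The function $L(x)=\sum_{S\in\mathcal A}\min_{i\in S}x_i$ is a minimum of finitely many linear functions, so it comes from a bounded loss, and $\operatorname{Int}(L)=\mathcal A$. ■

Take $-L$ to be the support function of an unconditional convex body. The corollary then decides, for every such body, whether it is unconditionally D-universal in the sense of Molchanov and Nagel (2021).

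### 5.2. Signs of the weights

For $k=2$ and the 0-1 loss, the weights in (C1) can be taken nonnegative. For $k\ge3$ no loss has this property, and neither does any finite family of losses.

**Theorem 7** *Let $k\ge3$ and let $\ell^1,\dots,\ell^m$ be any losses, regular or not. There are experiments $\mathbf P,\mathbf Q$ with finitely many outcomes, and a bounded divergence, such that*

$$\Delta\mathbb L_{\ell^j}(\pi,\mathbf P)\ge\Delta\mathbb L_{\ell^j}(\pi,\mathbf Q)\quad\forall j,\pi,\qquad\text{but}\qquad\mathbb I_\phi(\mathbf P)<\mathbb I_\phi(\mathbf Q).$$

In particular, $\mathbf P$ is not sufficient for $\mathbf Q$. For the log loss alone this is the known gap between more capable and degraded channels (Körner and Marton, 1977).

### 5.3. Stability

Define the *modulus* of a loss by

$$\omega_\ell(\delta):=\sup\{d_*(\mathbf P,\mathbf Q):d_\ell(\mathbf P,\mathbf Q)\le\delta\}.$$

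It controls the total weight in Theorem 5.

**Proposition 8** *Suppose $\mathbb I_\phi$ is the statistical information of a $[0,1]$-valued loss at some prior. If $\delta>0$ and $\varepsilon>2k\,\omega_\ell(\delta)$, then the inequality in (C1) can be achieved with $\sum_j|c_j|\le1/\delta$.*

**Proof** Let $K$ be the convex set of functions $h+\sum_jc_jL(\pi^j\circ\cdot)$ with $h$ linear, $\pi^j$ strictly positive priors, and $\sum_j|c_j|\le1/\delta$. By the Hahn–Banach theorem and Lemma 1,

$$\operatorname{dist}(\phi,K)=\sup_{\|\Lambda\|\le1}\Big(\Lambda(\phi)-\sup_K\Lambda\Big)\le\sup_{\mathbf P,\mathbf Q}\big(d_*-d_\ell/\delta\big).$$

Since $d_*\le1$, this is at most $\omega_\ell(\delta)$. Conclude as in the proof of (C2)⇒(C1). ■

**Theorem 9** *The following hold for all sufficiently small $\delta>0$.*

*(a) Every regular complete loss has $\omega_\ell(\delta)\lesssim1/\log\log(1/\delta)$. For each $k\ge2$, some bounded complete loss attains this order.*

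*(b) The log loss and the square loss have $\omega_\ell(\delta)\asymp1/\log(1/\delta)$.*

*(c) For $k\ge3$, the 0-1 loss has $\omega_\ell(\delta)\asymp\big(\delta\log(1/\delta)\big)^{1/(k-1)}$.*

## 6. Examples

Table 1 applies these results to five losses. We treat the top-$m$ and 0-1 losses here, and the log and square losses in Appendix B. The last row shows that a strictly proper loss need not be complete.

| Loss | $L(x)$ | $\operatorname{Int}(L)$ | Order of $\omega_\ell(\delta)$ |
|---|---|---|---|
| 0-1 | $\lvert x\rvert-\max_ix_i$ | $\mathcal S$ | $(\delta\log\frac1\delta)^{1/(k-1)}$ |
| Log | $\lvert x\rvert\ln\lvert x\rvert-\sum_ix_i\ln x_i$ | $\mathcal S$ | $1/\log\frac1\delta$ |
| Square | $\sum_{i<j}x_ix_j/\lvert x\rvert$ | $\mathcal S$ | $1/\log\frac1\delta$ |
| Top-$m$, $2\le m<k$ | sum of the $k-m$ least $x_i$ | sets larger than $m$ | $1$ |
| One-versus-one log | $\sum_{i<j}L_{\log}(x_i,x_j)$ | pairs | $1$ |

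Table 1: Interactions and moduli of some losses, for $k\ge3$.

**Top-$m$ loss** The learner names $m$ classes and pays one if the true class is not among them. With $N(t)=\#\{i:x_i>t\}$, we have $L(x)=\int_0^\infty(N(t)-m)_+\,dt$. For $|S|=n\ge2$, taking the $n$th forward difference of $N\mapsto(N-m)_+$ at zero gives

$$L_S(x)=(-1)^{n-m-1}\binom{n-2}{m-1}\min_{i\in S}x_i.\tag{5}$$

Thus top-$m$ risks determine top-$(m+1)$ risks, but not conversely. For every $m<k$ they determine the Matusita divergence, whose only interaction is $[k]$. They determine the Jensen–Shannon divergence only when $m=1$.

**0-1 loss** For $m=1$ and smooth divergences, the limit in (C1) can be replaced by an explicit integral. Write $\partial_S=\prod_{i\in S}\partial_i$. Let $h$ be continuous on $\mathbb R^S_+$ and vanish on the coordinate hyperplanes and outside $\{1\le|y|\le2\}$. Suppose that $h$ is $C^{|S|}$ in the interior and that $\partial_Sh$ is integrable. Then $h(z)=\int_{0<y\le z}\partial_Sh(y)\,dy$, so Fubini's theorem gives

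$$\int_0^\infty h(tx)\,\frac{dt}{t^2}=\int_{\mathbb R^S_+}\partial_Sh(y)\,\min_{i\in S}\frac{x_i}{y_i}\,dy.\tag{6}$$

Fix a smooth $\chi\ge0$ with compact support in $(1,2)$ and $\int\chi(t)\,dt/t=1$. If $\phi$ is $C^k$ on $\mathbb R^k_+\setminus\{0\}$, we may take $h(y)=\chi(|y|)\phi_S(y)$. Indeed, the derivatives of $\phi(\mathbf 1_T\circ y)$ that occur are homogeneous of degree at least $1-|T|$ in $|T|$ variables, so they are locally integrable. The left side of (6) is then $\phi_S(x)$. Using (5) and (1), we obtain

$$\mathbb I_\phi(\mathbf P)=\sum_{S\in\mathcal S}\int_{\mathbb R^S_+}\partial_S\big[\chi(|y|)\phi_S(y)\big]\sum_{T\subseteq S}(-1)^{|T|+1}\Delta\mathbb L_{0\text{-}1}(\mathbf 1_T/y,\mathbf P)\,dy\qquad\forall\,\mathbf P,$$

where $\mathbf 1_T/y$ is zero outside $T$. This applies, for example, to the multiclass triangular discrimination.

## 7. Conclusions

The bridge between divergences and risks does not need a separate loss for each divergence. A regular loss recovers exactly the bounded divergences whose interactions it shares, and a complete one recovers the whole experiment. Complete losses differ greatly in stability, with moduli ranging from polynomial to doubly logarithmic.

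Two questions remain. We have not classified the losses that violate (2), for which interactions alone do not decide the matter. We have also not tracked how the constants in Theorem 9 depend on $k$.

## Appendix A. Proofs

**Proof of Theorem 7** We work on the face $\mathbb R^3_+$ spanned by the first three classes. Let $\mathcal B$ be the set of concave positively homogeneous functions $G\colon\mathbb R^3_+\to\mathbb R$, not necessarily continuous, with $G(e_i)=0$ for each $i$ and $G(\mathbf 1)=1$. These functions are superadditive, hence nonnegative and nondecreasing, so $0\le G(x)\le\max_ix_i$. Thus $\mathcal B$ is convex and compact for pointwise convergence.

Subtract a linear function from each $L^j$ so that it vanishes at $e_1,e_2,e_3$, and discard those that then vanish on the face. The others are positive on $(0,\infty)^3$, and we put

$$O_j=\{L^j(\pi\circ\cdot)/L^j(\pi):\pi\in(0,\infty)^3\}\subseteq\mathcal B.$$

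For $t\in[1,2]$ let $\Phi_t=\min(f^1,f^2,f^3)$, where

$$2f^1=x_2+x_3,\qquad 2f^2=x_1+x_3,\qquad 2f^3=tx_1+x_2.$$

Then $\Phi_t\in\mathcal B$ and $\frac12\operatorname{med}(x)\le\Phi_t(x)\le\frac32\operatorname{med}(x)$, where $\operatorname{med}(x)$ is the median coordinate.

*Each $\Phi_t$ is an extreme point of $\mathcal B$.* Suppose $\Phi_t=(G+G')/2$ with $G,G'\in\mathcal B$. On the cone where $\Phi_t=f^i$, the function $G$ is both concave and convex, so it equals a linear function $G^i$. Any two of these cones share a two-dimensional face, so $G^i-G^j=c_{ij}(f^i-f^j)$. Sum these identities cyclically. Since the $f^i$ are linearly independent, all $c_{ij}$ have a common value $a$. Thus $G-a\Phi_t$ is linear, and the normalisation forces $G=\Phi_t$.

*The closure of each $O_j$ contains at most one $\Phi_t$.* Suppose nets in $O_j$ satisfy $A_\nu\to\Phi_s$ and $B_\nu\to\Phi_t$. By homogeneity, $B_\nu=A_\nu(r_\nu\circ\cdot)$ for some $r_\nu\in(0,\infty)^3$. Pass to a subnet with $r_\nu\to r\in[0,\infty]^3$.

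Let $x>0$, and let $y\ge0$ satisfy $y_i<r_ix_i$ or $y_i=0$ for each $i$. Monotonicity gives $A_\nu(y)\le B_\nu(x)$ eventually, so $\Phi_s(y)\le\Phi_t(x)$. The same argument applies with $s,t$ exchanged and $1/r$ in place of $r$. Consequently

$$\operatorname{med}(r\circ x)\le3\operatorname{med}(x),\qquad\operatorname{med}(x/r)\le3\operatorname{med}(x)\qquad\forall x>0.$$

If $r_1=\infty$, taking $x=(\varepsilon,1,\varepsilon)$ with $\varepsilon\to0$ shows that $r_2=0$, and likewise $r_3=0$. This contradicts the second inequality. By symmetry, all $r_i$ lie in $(0,\infty)$. The two comparisons now give $\Phi_s(r\circ x)=\Phi_t(x)$. Matching the three linear pieces gives $r=\mathbf 1$ and $s=t$.

*Separation.* Choose $t$ with $\Phi_t$ outside the closure of $O=\bigcup_jO_j$. Milman's theorem says that if the closed convex hull of a compact set in a locally convex space is compact, then its extreme points belong to that set (Rudin, 1991, Theorem 3.25). So $\Phi_t$ lies outside the closed convex hull of $O$. Some finite combination $\Lambda$ of point evaluations therefore strictly separates $\Phi_t$ from $O$.

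By adding a multiple of the evaluation at $(1,1,1)$, we arrange that $\Lambda\le0$ on $O$ and $\Lambda(\Phi_t)>0$. By adding multiples of the evaluations at $e_1,e_2,e_3$, we also make $\Lambda$ vanish on linear functions. Now apply Lemma 1 and take $\phi(x)=x_1-\Phi_t(x_1,x_2,x_3)$. This gives the claim for positive priors, and the other priors follow by continuity. ■

For Theorem 9 we adapt three standard devices from ill-posed problems: a smoothing inequality, propagation of smallness, and high-frequency perturbations of the kind used in deconvolution (Fan, 1991).

**Lemma 10** *Let $R\ge1$. If $|\hat\sigma_S(\xi)|\le\eta$ for all $S\in\mathcal S$ and all real $\xi$ with $\|\xi\|\le R$, then $d_*(\mathbf P,\mathbf Q)\lesssim1/R+\eta R^{k-1}$.*

**Proof** Let $G=L'(\pi\circ\cdot)$, where $L'$ comes from a $[0,1]$-valued loss and $\pi$ is a prior. Then $G$ is 1-Lipschitz for $|\cdot|$. By (1) and (3), the function $g(u)=G_S(e^u)$ satisfies

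$$|g(u)|\lesssim e^{-\|u\|/k},\qquad|g(u-v)-g(u)|\lesssim|e^u|\,\|v\|e^{\|v\|}.$$

Fix a Schwartz function $J\ge0$ on $V$ with $J(0)>0$ and $\hat J$ supported in $\{\|\xi\|\le1/2\}$. Put

$$K(v)=a_RR^{n-1}J(Rv)e^{-\|v\|^2},$$

with $a_R$ chosen so that $\int K=1$. Then $a_R\lesssim1$ and $\int K(v)\|v\|e^{\|v\|}dv\lesssim1/R$. Hence $|g-g*K|(u)\lesssim|e^u|/R$.

Up to a bounded factor, $\hat K$ is the convolution of $\hat J(\cdot/R)$ with $e^{-\|\cdot\|^2/4}$. Therefore

$$\int_{\|\xi\|>R}|\hat K|\lesssim R^{n-1}\int_{\|\xi\|>R/2}e^{-\|\xi\|^2/4}\,d\xi\lesssim1/R.$$

The functions $\hat g,\hat K,\hat\sigma_S$ are uniformly bounded. So (4) and Fourier inversion give

$$\Big|\int g\,d\sigma_S\Big|\lesssim\frac1R+\int|\hat g(\xi)\hat K(\xi)\hat\sigma_S(-\xi)|\,d\xi\lesssim\frac1R+\eta R^{n-1}.$$

Sum over $S\in\mathcal S$ and take the supremum over $G$. ■

**Lemma 11** *Let $\ell$ be regular and put $\lambda(u)=L_{\{1,2\}}(e^u,e^{-u})$ for $u\in\mathbb R$. For every $R\ge1$ there are experiments with*

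$$d_*\gtrsim1/R,\qquad d_\ell\lesssim\exp(-ce^{R/4})+\int_{|\xi|>R/2}|\hat\lambda(\xi)|\,d\xi.$$

**Proof** Define a real even function $\psi$ by $\hat\psi(\xi)=\exp(-\cosh(\xi/2))$. Shifting the inversion integral to $\operatorname{Im}\xi=\pm2$ gives $|\psi(u)|\lesssim e^{-2|u|}$. Fix a real even Schwartz function $H\ne0$ with $\hat H\ge0$ supported in $\{1\le|\xi|\le2\}$. Put

$$q(u)=RH(Ru)\psi(u),\qquad\Lambda(G)=\int G_{\{1,2\}}(e^u,e^{-u})\,q(u)\,du.$$

Then $\Lambda$ vanishes on linear functions, and $\|\Lambda\|\lesssim\int e^{|u|}|q(u)|\,du\lesssim1$.

The transform $\hat q=(2\pi)^{-1}\hat H(\cdot/R)*\hat\psi$ is even, nonnegative and uniformly bounded. The support of $\hat H$ shows that

$$\hat q(\xi)\lesssim\exp(-ce^{R/4})\quad\text{for }|\xi|\le R/2,\qquad\int_{|\xi|\le3R}\hat q\gtrsim R.$$

The function $G=\frac12\min(x_1,x_2)$ comes from the 0-1 loss at the prior $(\frac12,\frac12,0,\dots,0)$. By Parseval's identity,

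$$\Lambda(G)=\frac12\int e^{-|u|}q(u)\,du\asymp\int\frac{\hat q(\xi)}{1+\xi^2}\,d\xi\gtrsim\frac1R.$$

For any prior, $\Lambda(L(\pi\circ\cdot))$ is zero if $\pi_1\pi_2=0$. Otherwise it equals $\sqrt{\pi_1\pi_2}\int\lambda(u+v)q(u)\,du$, where $e^{2v}=\pi_1/\pi_2$. Its absolute value is therefore at most $\int|\hat\lambda|\hat q$. Split this integral at $|\xi|=R/2$ and apply Lemma 1. ■

**Proof of Theorem 9(a)** Suppose $d_\ell(\mathbf P,\mathbf Q)\le\delta$, and fix $S\in\mathcal S$. By completeness there are a real point $\xi_0$ and a radius $0<r<b/8$, depending only on the loss and $S$, such that $|\hat\lambda_S(-\zeta)|\gtrsim1$ on the complex ball $B(\xi_0,r)$. The function $f=\hat\sigma_S/(2k)$ has $|f|\le1$ on $U$. By Lemma 4, $|f|\le\delta^{\theta/2}$ on $B(\xi_0,r)$ when $\delta$ is small.

For real $\xi$ we have $B(\xi,4r)\subset U$. Hadamard's three-circles theorem, applied on each complex line through $\xi$, gives

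$$\sup_{B(\xi,2r)}|f|\le\Big(\sup_{B(\xi,r)}|f|\Big)^{1/2}.$$

Iterate this along a segment from $\xi_0$ in steps of length at most $r$. For $R\ge1$ and real $\|\xi\|\le R$, we obtain

$$|f(\xi)|\le\exp\big(-e^{-CR}\log(1/\delta)\big).$$

Take $R=(2C)^{-1}\log\log(1/\delta)$. Lemma 10 applies with $\eta=2k\exp(-\sqrt{\log(1/\delta)})$ and gives $d_*\lesssim1/R$.

For the lower bound, take $\psi$ from Lemma 11 and set

$$L(x)=\int\min(e^vx_1,e^{-v}x_2)\,\psi(v)^2\,dv+\sum_{S\in\mathcal S,\ S\ne\{1,2\}}\min_{i\in S}x_i.$$

Since $\int e^{|v|}\psi(v)^2dv<\infty$, this is an infimum of linear functions with uniformly bounded coefficients. So it comes from a bounded loss, and that loss is complete. Here $\lambda=e^{-|\cdot|}*\psi^2$, and hence

$$|\hat\lambda(\xi)|\lesssim(\hat\psi*\hat\psi)(\xi)\lesssim\exp(-\cosh(\xi/4)).$$

Lemma 11 gives experiments with $d_*\gtrsim1/R$ and $d_\ell\lesssim\exp(-ce^{R/8})$. Take $R=C\log\log(1/\delta)$. ■

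## Appendix B. Examples

**Log and square losses: proof of Theorem 9(b)** The point-wise Bayes risks can be written as

$$L_{\log}(x)=\int_0^\infty\Big[e^{-t|x|}-1-\sum_i(e^{-tx_i}-1)\Big]\frac{dt}{t^2},\qquad L_{\rm sq}(x)=\int_0^\infty\sum_{i<j}x_ix_j\,e^{-t|x|}\,dt.$$

Applying (1) shows that $\lambda_S(u)=\int_0^\infty h(te^u)\,t^{-2}dt$, where respectively

$$h(x)=\prod_{i\in S}(e^{-x_i}-1),\qquad h(x)=\sum_{\substack{i,j\in S\\i<j}}x_ix_je^{-x_i-x_j}\prod_{l\in S\setminus\{i,j\}}(e^{-x_l}-1).$$

Let $\xi\in V$ and put $s_i=1/n+\mathrm i\xi_i$, so that $\sum_is_i=1$. The substitution $x=te^u$ turns $\hat\lambda_S(\xi)$ into a constant multiple of $\int h(x)\prod_ix_i^{-s_i-1}dx$. For $0<\operatorname{Re}s<1$,

$$\int_0^\infty(e^{-y}-1)y^{-s-1}dy=\Gamma(-s),\qquad\int_0^\infty e^{-y}y^{-s}dy=-s\,\Gamma(-s).$$

Also $\sum_{i<j}s_is_j=\frac12(1-\frac1n+\|\xi\|^2)$. Up to positive constants, the two transforms are therefore

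$$\prod_{i\in S}\Gamma(-s_i)\qquad\text{and}\qquad\Big(1-\frac1n+\|\xi\|^2\Big)\prod_{i\in S}\Gamma(-s_i).$$

Neither vanishes, so both losses are complete. Stirling's formula gives $e^{-C\|\xi\|}\lesssim|\hat\lambda_S(\xi)|\lesssim e^{-c\|\xi\|}$.

If $d_\ell\le\delta$, Lemma 4 allows us to apply Lemma 10 with $\eta\lesssim\delta^\theta e^{CR}$. Taking $R=\theta\log(1/\delta)/(2C)$ proves the upper bound. Lemma 11 gives experiments with $d_*\gtrsim1/R$ and $d_\ell\lesssim e^{-cR}$, which proves the lower bound. ■

**0-1 loss: proof of Theorem 9(c)**

*Upper bound.* Suppose $d_\ell(\mathbf P,\mathbf Q)\le\delta$, and write $\Lambda(G)=\langle G,\mathbf P\rangle-\langle G,\mathbf Q\rangle$. For $S\in\mathcal S$ and $y\in(0,\infty)^S$, put

$$F_S(y)=\Lambda\Big(x\mapsto\min_{i\in S}x_i/y_i\Big).$$

By (5) and (1), $|F_S(y)|\lesssim\delta/\min_iy_i$. Also $|F_S(y)|\le1/\max_iy_i$, since each density integrates to one. Hence

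$$|F_S(y)|\lesssim\sum_{j\in S}\min(1,\delta/y_j)\qquad\text{when }|y|\ge1.\tag{7}$$

Let $G$ come from a $[0,1]$-valued loss and a prior. As an infimum of linear functions, it extends to a concave 1-Lipschitz function on $\mathbb R^k$. Fix a smooth compactly supported probability density $\kappa$. For $0<\varepsilon<1$ put

$$\kappa_\varepsilon=\varepsilon^{-k}\kappa(\cdot/\varepsilon),\qquad E=G*\kappa_\varepsilon,\qquad G^\varepsilon=E*\kappa_\varepsilon.$$

Then $|G^\varepsilon-G|\lesssim\varepsilon$. Apply (6) to $h(y)=\chi(|y|)(G^\varepsilon)_S(y)$. Its left side differs from $G_S(x)$ by $O(\varepsilon|x|)$. So (7) gives

$$|\Lambda(G_S)|\lesssim\varepsilon+\sum_{j\in S}\int_{[0,2]^S}|\partial_Sh(y)|\min(1,\delta/y_j)\,dy.\tag{8}$$

We claim that, for each fixed $y_j$, the integral of $|\partial_Sh|$ over the other coordinates is $O(\varepsilon^{2-k})$. A derivative of $G^\varepsilon$ of order $m\ge1$ is $O(\varepsilon^{1-m})$. By the Leibniz rule, every term of $\partial_Sh$ is therefore $O(\varepsilon^{2-k})$ pointwise, except for $\chi(|y|)\,\partial_1\cdots\partial_kG^\varepsilon(y)$ when $S=[k]$.

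For this term choose distinct indices $i,l\ne j$, which is possible because $k\ge3$. Concavity gives

$$2|\partial_i\partial_lE|\le-\partial_i^2E-\partial_l^2E.$$

Since $E$ is 1-Lipschitz, the right side has integral $O(1)$ over any translate of the square $[0,2]^2$ in the coordinates $i,l$. Put the remaining $k-2$ derivatives on the second factor of $E*\kappa_\varepsilon$. The resulting kernel has $L^1$ norm $O(\varepsilon^{2-k})$, and the claim follows.

Integrating over $y_j$ in (8) and summing over $S$ gives

$$d_*\lesssim\varepsilon+\varepsilon^{2-k}\,\delta\log(1/\delta).$$

Take $\varepsilon=(\delta\log(1/\delta))^{1/(k-1)}$.

*Lower bound.* Let $0<\varepsilon<1/4$. For $z=(z_2,\dots,z_k)$ put $\tau(z)=z_2-1-z_3-\dots-z_k$. Fix a smooth function $A$ with compact support in $(-1,1)$ and $A^{(k-3)}(0)=1$. Choose a smooth cutoff $0\le\beta\le1$, supported in $[\varepsilon,2]$ and equal to one on $[2\varepsilon,1]$, with $|\beta^{(m)}(t)|\lesssim t^{-m}$ for $m\le k$. Define

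$$F(z)=\varepsilon^{k-2}A\Big(\frac{\tau(z)}\varepsilon\Big)\frac{\beta(z_k)}{z_k\log(1/\varepsilon)}\prod_{i=3}^{k-1}\chi(z_i),$$

$$q=(-1)^{k-1}\partial_2\cdots\partial_kF,\qquad\Lambda(G)=\int G_{[k]}(1,z)\,q(z)\,dz.$$

The support of $F$ is a compact subset of $(0,\infty)^{k-1}$, bounded uniformly in $\varepsilon$, and $F(y)=\int_{z\ge y}q(z)\,dz$. Each derivative costs a factor $O(1/\varepsilon)$, so $|q(z)|\lesssim(\varepsilon z_k\log(1/\varepsilon))^{-1}$. Given the other coordinates, $z_2$ ranges over an interval of length $2\varepsilon$. Hence $\int|q|\lesssim1$ and $\|\Lambda\|\lesssim1$. The functional $\Lambda$ vanishes on linear functions.

We first bound $\Lambda$ on the 0-1 risks. By (5), $\Lambda(L(\pi\circ\cdot))$ is zero unless $\pi>0$, and in that case

$$|\Lambda(L(\pi\circ\cdot))|=\Big|\int\min(\pi_1,\pi_2z_2,\dots,\pi_kz_k)\,q(z)\,dz\Big|=\Big|\int_0^{\pi_1}F\Big(\frac t{\pi_2},\dots,\frac t{\pi_k}\Big)dt\Big|.$$

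Along this ray, $\tau=at-1$ for a constant $a$. The last integrand vanishes unless $1-\varepsilon<at<1+\varepsilon$, and it is $O\big(\varepsilon^{k-2}/(t\log(1/\varepsilon))\big)$. Therefore, for every prior,

$$|\Lambda(L(\pi\circ\cdot))|\lesssim\frac{\varepsilon^{k-1}}{\log(1/\varepsilon)}.$$

Next take $G(x)=\frac1k\min(x_2,\,x_1+x_3+\dots+x_k)$, which comes from a $[0,1]$-valued loss at the uniform prior. Expand $G_{[k]}$ by (1). A term whose set $T$ omits some $i\ge2$ does not depend on $z_i$, so it integrates to zero against $q$. The term $T=\{2,\dots,k\}$ is linear near the support of $F$, because $\tau+1>0$ there. It also integrates to zero, since $k-1\ge2$.

The remaining term is $(z_2-\tau_+)/k$. On distributions that depend only on $\tau$, we have $\partial_i=-\partial_2$ for $i\ge3$. Integration by parts now gives

$$k|\Lambda(G)|=\Big|\int\tau_+\,\partial_2^{k-1}F\,dz\Big|=\Big|\int\partial_2^{k-3}F\big|_{\tau=0}\,dz_3\cdots dz_k\Big|=\frac{\varepsilon\,(\int\chi)^{k-3}}{\log(1/\varepsilon)}\int\frac{\beta(t)}t\,dt\gtrsim\varepsilon.$$

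Lemma 1 yields experiments with $d_*\gtrsim\varepsilon$ and $d_\ell\lesssim\varepsilon^{k-1}/\log(1/\varepsilon)$. Taking $\varepsilon=c\,(\delta\log(1/\delta))^{1/(k-1)}$ with $c$ small makes $d_\ell\le\delta$, which proves the lower bound. ■
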